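# Learning Auctions from Any Catalog of Targeted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Huang, Shen, and Wang (EC 2021) bounded the number of samples needed to learn a near-optimal auction when the seller can sample from any quantile interval of length at least $\Delta$. They asked how to use an arbitrary collection of conditional distributions. We answer this question for conditioning on quantiles. The seller is given a *catalog*, which may be any set of distributions over quantiles. For every catalog, we show that an explicit family of covering linear programs determines the adaptive sample complexity, up to polylogarithmic factors in sample size and accuracy. The benchmark is the optimal revenue after a thin upper tail is removed.

The upper bound applies to regular, MHR, and bounded priors with the usual benchmark. For bounded priors it is tight for every catalog of log-concave distributions, and hence for every collection of intervals. We also solve the programs in several cases. For $n$ buyers with values in $[0,1]$, conditioning on arbitrary quantile sets of measure at least $\Delta\le 1/3$ requires $\tilde\Theta((1+n\Delta)\epsilon^{-1})$ samples per buyer. Top segments require $\tilde\Theta(\epsilon^{-3/2})$, and order statistics of $k$ draws require $\tilde\Theta(\epsilon^{-1}+(\sqrt{n/k}+n/k)\epsilon^{-2})$.

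## 1 Introduction

Erin has a vintage guitar to sell to $n$ collectors. If she knew the independent distributions of their values, she would run Myerson's auction [15]. Instead she must buy data. One vendor sells past bids from the top decile of comparable collectors. Another sells bids from a few overlapping brackets. A third sells the runner-up bids of ten-bidder auctions. What should she buy, and how much?

For i.i.d. samples, the model of Cole and Roughgarden [7], the answer is known. Guo, Huang, and Zhang [9] showed that $\tilde\Theta(n\epsilon^{-2})$ samples per buyer are necessary and sufficient to lose at most $\epsilon$ when values lie in $[0,1]$. Hu, Huang, Shen, and Wang [10] let the seller condition on any quantile interval of length at least $\Delta$. Their main theorem gives the bound $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$, with analogues for three other families of priors.

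That theorem does not help Erin, for two reasons. It needs intervals of her own choosing, and her vendors do not offer them. It also measures targeting power by length alone, although the shape of the available sets turns out to affect the exponent of $\epsilon$. Hu et al. left arbitrary collections of conditional distributions as an open direction. We therefore ask: *given any collection of data sources, how many samples does it take to learn a near-optimal auction?*

### 1.1 Our Contributions

**Catalog Model.** A *source* is a known distribution $\mu$ over quantiles. Sampling it returns the buyer's value at a hidden quantile drawn from $\mu$. A *catalog* is any set of sources. This covers i.i.d. samples, the intervals of [10], the quantile queries of Chen, Li, Li, and Lu [3], and all of Erin's vendors.

**A Characterization for Every Catalog.** We define a number $\Gamma(\epsilon,\tau)$ by linear programs that depend only on the catalog. Here $\tau$ is the smallest quantile scale that matters, for example $\tau=1/n$ for values in $[0,1]$. The goal is to earn a $1-\epsilon$ fraction of the optimal revenue that remains after the top $\epsilon\tau$ of every prior is removed. Theorems 3.1 and 4.1 show that the optimal number $m$ of samples per buyer satisfies
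$$\Omega\big(\Gamma(C\epsilon,\tau)\big)\ \le\ m\ \le\ \tilde O\big(\Gamma(\epsilon/\mathrm{polylog},\tau)\big).$$

The upper bound gives near-optimal auctions for all four families in [10]. For the two bounded families, the lower bound holds with the usual benchmark whenever the sources are log-concave. Table 1 lists some consequences.

| Catalog | Upper bound from earlier work | This paper, $\tilde\Theta(\cdot)$ |
|---|---|---|
| Unions of $r$ intervals, total length $\ge\Delta$ | $\epsilon^{-1}+n\Delta\epsilon^{-2}$ [10] | $(1+n\Delta)\epsilon^{-1}+(\sqrt{n\Delta}+n\Delta)\,r^{-1/2}\epsilon^{-3/2}$ |
| All sets of measure $\ge\Delta$ | $\epsilon^{-1}+n\Delta\epsilon^{-2}$ [10] | $(1+n\Delta)\epsilon^{-1}$ |
| Top segments $(0,x]$ | $\epsilon^{-2}$ [10] | $\epsilon^{-3/2}$ |
| Order statistics of $k$ draws | $n\epsilon^{-2}$ [9] | $\epsilon^{-1}+(\sqrt{n/k}+n/k)\epsilon^{-2}$ |

*Table 1: Samples per buyer for values in $[0,1]$ and $\Delta\le1/3$, omitting logarithms. The model of [10] is $r=1$.*

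Our learner is adaptive. Theorem 6.1 characterizes nonadaptive learning for every catalog as well, and shows that the savings in the first two rows rely on adaptivity under our general benchmark.

The main difficulty is that a catalog may reveal the mass between two nearby prices cheaply, while the quantile of either price is expensive to estimate. Chaining numerical estimates is unsafe, because uneven sources can amplify errors. We chain comparisons instead, using three ingredients.

**Comparison Lemma.** Consider questions of the form "is the quantile of price $p$ above $s$?" One batch of samples compares the middle question of a triple with one of the outer two. It does so for any number of disjoint triples at once. The catalog dictates which side is compared.

**Two-Chain Lemma.** These comparisons suffice to split a short list of questions into two sorted chains.

**Selection Lemma.** Halving the chains along a binary tree answers all the questions with polylogarithmically many batches.

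We do not prove matching lower bounds for regular or MHR priors. For bounded priors with many buyers, tightness for general catalogs that are not log-concave also remains open, although we prove it for those in Table 1.

### 1.2 Related Works

The closest work is [10]. Like that paper and [9], we learn a distribution dominated by the prior and apply the revenue monotonicity of Devanur, Huang, and Psomas [8]. Geometric quantile grids appear in [3]. Our benchmark is a variant of the small-tail assumption used in [3] and of the guarded benchmark of Huang, Mansour, and Roughgarden [11]. Giving each of many buyers an independent testing problem follows the lower bounds in [7, 9].

Other forms of restricted data include auction outcomes [2, 5], pricing queries [16], and mixtures of pricing queries and samples [13]. Each of these works fixes its type of feedback. In statistics, ranked set sampling studies which order statistics to collect, with asymptotic guarantees for quantile estimation [4].

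Max–min programs for choosing experiments go back to Chernoff [6]. Our halving tree adapts the selection algorithm of Munro and Paterson [14], with the random choice of odd or even positions used by Agarwal et al. [1]. What is new is the reduction from sampling to comparisons, and a selection procedure that tolerates missing and meaningless comparisons.

## 2 Preliminaries

### 2.1 Model

One item is sold to $n$ buyers whose nonnegative values are drawn from $\mathbf D=D_1\times\dots\times D_n$. Mechanisms are dominant-strategy incentive compatible and individually rational. We write $\mathrm{Rev}(M,\mathbf D)$ for expected revenue, $M_{\mathbf D}$ for Myerson's auction, and $\mathrm{Opt}(\mathbf D)$ for the optimal revenue.

For one buyer, let $q^D(p)=\Pr_{V\sim D}[V\ge p]$ and $v^D(u)=\max\{p:q^D(p)\ge u\}$ for $u\in(0,1]$. Dropping superscripts,
$$v(u)\ge p\iff u\le q(p).\tag{1}$$
The prior is *regular* if its revenue curve $u\,v(u)$ is concave. It has *monotone hazard rate* (MHR) if it has a density and $-\ln q(p)$ is convex.

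**Catalogs.** A source is a probability measure $\mu$ on $(0,1]$, and a catalog $\mathcal W$ is a nonempty set of sources. In each step the learner chooses a buyer $i$ and a source $\mu\in\mathcal W$. It receives $v^{D_i}(u)$ for a fresh $u\sim\mu$, but not $u$ itself. Conditioning on a quantile set is the case where $\mu$ is uniform on that set. A catalog is *log-concave* if each source is a point mass or has a log-concave density. We count samples per buyer and do not restrict computation.

**Benchmark.** Let $\mathbf D^{-\eta}$ be obtained by moving the top $\eta$ mass of every $D_i$ to value $0$. A mechanism $M$ is *$(\epsilon,\tau)$-optimal* if
$$\mathrm{Rev}(M,\mathbf D)\ge(1-\epsilon)\,\mathrm{Opt}(\mathbf D^{-\epsilon\tau}).$$

**The Covering Programs.** For $0<\gamma\le1/2$ and $0<\tau\le1$, define a grid $0=g_0<\dots<g_K=1$ by
$$K=\lceil\gamma^{-1}\ln(1+1/\tau)\rceil,\qquad g_k+\tau=\tau(1+1/\tau)^{k/K}.$$
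For a grid point $s<1$, let $s^+$ be the next grid point, and call $(s,s^+]$ the *cell* of $s$. The *interior* points $g_1,\dots,g_{K-1}$ satisfy
$$\tfrac\gamma2(s+\tau)\le s^+-s\le2\gamma(s+\tau),\qquad s^+\le3s.\tag{2}$$

Let $S$ be a nonempty set of interior points. For $s\in S$, let $a$ be its predecessor in $S$ (or $0$ if there is none) and $b$ its successor (or $1$). With $0/0=0$, define
$$I_\mu(S,s)=\frac{\mu(s,s^+]^2}{\min\{\mu(a,s^+],\ \mu(s,b]\}}.$$
This measures how well a sample from $\mu$ detects a move of $s$ to $s^+$, when $S$ is the set of boundaries between the atoms of the prior. Over finitely supported weights $N_\mu\ge0$, let
$$\Gamma(S)=\inf\Big\{\sum_{\mu\in\mathcal W}N_\mu:\ \sum_{\mu\in\mathcal W}N_\mu I_\mu(S,s)\ge1\ \text{ for all }s\in S\Big\},\qquad \Gamma(\gamma,\tau)=\max_S\Gamma(S).$$

We use three facts.

- **(F1)** $I_\mu(S,s)\le\mu(s,s^+]$. Taking $S$ to be all interior points gives $\Gamma(\gamma,\tau)\ge K-1$.
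- **(F2)** Adding points to $S$ cannot decrease $I_\mu(S,s)$. Hence $\Gamma(S\cup S')\le\Gamma(S)+\Gamma(S')$.
- **(F3)** Some finitely supported distribution $\lambda$ on $\mathcal W$, called a *design for $S$*, has $\mathbf E_{\mu\sim\lambda}I_\mu(S,s)\ge1/(2\Gamma(S))$ for all $s\in S$. By the minimax theorem, some distribution $\nu$ on the finite set $S$ has $\mathbf E_{s\sim\nu}I_\mu(S,s)\le1/\Gamma(S)$ for all $\mu\in\mathcal W$.

Tildes hide powers of logarithms of $n$, $1/\tau$, the inverse accuracy, the inverse failure probability, and the bound itself.

### 2.2 Technical Preliminaries

**Myerson's Theory [15].** Let $\varphi_i$ be the positive part of buyer $i$'s ironed virtual value, the slope of the concave hull of the revenue curve. For bounded priors, $\mathrm{Opt}=\mathbf E\max_i\varphi_i$. With the other bids fixed, buyer $i$'s expected payment is at most $\mathbf E[x_i\varphi_i]$, where $x_i$ is her allocation.

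Her expected payment is also at most that of a lottery over posted prices. If her possible values are $p_1>\dots>p_k$, with allocations $x(p_j)$ and $x(p_{k+1}):=0$, this bound is
$$\sum_{j}\big(x(p_j)-x(p_{j+1})\big)\,p_j\,q(p_j).\tag{3}$$

**Revenue Monotonicity.** Write $\mathbf D\succeq\mathbf E$ if $q^{D_i}\ge q^{E_i}$ for all $i$.

**Lemma 2.1 ([8]).** *If $\mathbf D\succeq\mathbf E$ are product distributions, then $\mathrm{Opt}(\mathbf D)\ge\mathrm{Rev}(M_{\mathbf E},\mathbf D)\ge\mathrm{Opt}(\mathbf E)$.*

**Lemma 2.2.** *If $\mathbf D'$ is bounded and $q^{E_i}\ge(1-\epsilon)q^{D'_i}$ for all $i$, then $\mathrm{Opt}(\mathbf E)\ge(1-\epsilon)\mathrm{Opt}(\mathbf D')$.*

*Proof.* Replace each value of $\mathbf D'$ by $0$ independently with probability $\epsilon$. The result is dominated by $\mathbf E$. Both axes of each revenue curve are scaled by $1-\epsilon$, so surviving values keep their $\varphi_i$. The maximizer of $\varphi_i$ survives with probability $1-\epsilon$. ∎

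**Hellinger Distance.** For finite distributions, let $h^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$. The *affinity* $1-h^2$ is multiplicative over products and is at least $\sum\min\{P,Q\}$. Total variation distance is at most $\sqrt{2h^2}$. For $0\le x\le y$,
$$\frac{(y-x)^2}{4y}\le(\sqrt y-\sqrt x)^2\le\frac{(y-x)^2}{y}.\tag{4}$$

## 3 Arbitrary Catalogs: Key Ingredients and Upper Bound

Fix $0<\epsilon,\delta\le1/2$ and $0<\tau\le1$, and set
$$L=\big\lceil\log_2\big(12\epsilon^{-1}\ln(1+1/\tau)\big)\big\rceil,\quad B=32L,\quad T=L+4,\quad R=16T(L+1)B.$$
This section uses the grid with $\gamma=\epsilon/(6R)=\Theta(\epsilon/L^3)$, and writes $\Gamma=\Gamma(\gamma,\tau)$.

**Theorem 3.1.** *For every catalog with $\Gamma<\infty$, there is a learner that takes $O(\Gamma\log^7(n\Gamma/\delta))$ samples per buyer and, on every product prior, outputs an $(\epsilon,\tau)$-optimal auction with probability at least $1-\delta$. Such an auction earns at least $(1-7\epsilon)\mathrm{Opt}(\mathbf D)$:*

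1. *for $\tau=\epsilon/n$, if $\mathbf D$ is regular;*
2. *for $\tau=1/(n\log_2(n/\epsilon))$, if $\mathbf D$ is MHR;*
3. *for $\tau=1/(nH)$, if $\mathbf D$ is $[1,H]$-bounded.*

*It earns at least $\mathrm{Opt}(\mathbf D)-2\epsilon$:*

4. *for $\tau=1/n$, if $\mathbf D$ is $[0,1]$-bounded.*

The learner treats buyers separately, so we fix one buyer until the end of the proof.

### 3.1 Ingredient 1: Comparison Lemma

We begin with a test that tolerates arbitrarily large deviations in the favorable direction.

**Lemma 3.2.** *Let $A\subseteq A'$ be known intervals with $\mathbf E_{\mu\sim\lambda}[\mu(A'\setminus A)^2/\mu(A')]\ge\iota$, and let $X$ be an unknown interval. For $t\le N$, independently draw $\mu_t\sim\lambda$ and $u_t\sim\mu_t$, and observe $\mu_t$ and $\mathbf 1[u_t\in X]$. There is a test that says "small" if $X\subseteq A$ and "large" if $X\supseteq A'$, each with error probability at most $e^{-N\iota/8}$.*

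*Proof.* Condition on the sources. Let $P$ and $P'$ be the laws of the indicator vector when $X=A$ and $X=A'$. Say "large" on the upward closure $\mathcal Y$ of $\{y:P'(y)>P(y)\}$.

For $y\le y'$ we have $P'(y')P(y)\ge P'(y)P(y')$, since this holds in each coordinate. Hence $P'\ge P$ on $\mathcal Y$, and clearly $P'\le P$ outside it. For $X\in\{A,A'\}$ the error is thus at most $\sum\min\{P,P'\}$. By (4), this is at most
$$\prod_t\Big(1-\frac{\mu_t(A'\setminus A)^2}{8\mu_t(A')}\Big).$$
Because $\mathcal Y$ is upward closed, the same bound holds for $X\subseteq A$ and for $X\supseteq A'$. Now average over the sources. ∎

A *question* is a pair $(p,s)$ of a price and an interior point, called its *position*. It is *low* if $q(p)\le s$, *high* if $q(p)\ge s^+$, and *ambiguous* otherwise.

An *answer* is wrong if it calls a low question high or a high question low. A *verdict* is an assertion $Q\to Q'$ about two questions. It is wrong if $Q$ is high and $Q'$ is low. The *span* of a set of questions is the convex hull of their positions. A *round* is a batch of $N$ samples.

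**Lemma 3.3 (Comparison Lemma).** *In one round the learner can do either of the following.*

*(a) Answer one question.*

*(b) Given triples of questions with distinct positions and disjoint spans, output for each triple a verdict between its middle question and one of the other two.*

*Each answer or verdict is wrong with probability at most $e^{-N/(32\Gamma)}$.*

*Proof.* For (b), let $S$ be the set of all positions, and sample from a design $\lambda$ for $S$. Consider a triple $Q_a,Q_s,Q_b$ with positions $a<s<b$ and prices $p_a,p_s,p_b$. The neighbors of $s$ in $S$ are $a$ and $b$. So at least one of
$$\mathbf E_\lambda\frac{\mu(s,s^+]^2}{\mu(a,s^+]},\qquad\mathbf E_\lambda\frac{\mu(s,s^+]^2}{\mu(s,b]}$$
is at least $1/(4\Gamma)$, and the learner knows which.

In the first case, apply Lemma 3.2 with $A=(a,s]$, $A'=(a,s^+]$, and $X=(q(p_a),q(p_s)]$. The indicator is observable, because by (1), $u\in X$ exactly when $p_s\le v(u)<p_a$. If $Q_a$ is high and $Q_s$ is low, then $X\subseteq A$. If $Q_a$ is low and $Q_s$ is high, then $X\supseteq A'$. Output $Q_a\to Q_s$ on "large" and $Q_s\to Q_a$ on "small".

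In the second case, use $A=(s^+,b]$, $A'=(s,b]$, and $X=(q(p_s),q(p_b)]$. Output $Q_s\to Q_b$ on "large" and $Q_b\to Q_s$ on "small". The same reasoning applies.

For (a), take $S=\{s\}$, so that $a=0$ and $b=1$. In the first case use $X=(0,q(p)]$ and answer high on "large". In the second use $X=(q(p),1]$ and answer low on "large". ∎

### 3.2 Ingredient 2: Two-Chain Lemma

The learner cannot insist on comparing a particular pair, so it may be unable to sort. It can come close. A *chain* is a sequence of questions with verdicts $Q_1\to Q_2\to\cdots$. If a chain has no ambiguous question and no wrong verdict, then all its low questions precede all its high ones.

**Lemma 3.4 (Two-Chain Lemma).** *Consider lists with disjoint spans, each containing at most $2B$ questions at distinct positions. In $2B^2$ rounds in total, the learner can partition every list into at most two chains.*

*Proof.* Call a list unfinished if one of its questions has not been compared with some question to its left, and also with some question to its right. In each round, choose such a triple in every unfinished list and apply Lemma 3.3(b). Every unfinished list gains a newly compared pair, so $\binom{2B}2$ rounds finish all lists.

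In a finished list, let the first class consist of the questions compared with everything to their left. Each remaining question has been compared with everything to its right. Within either class, every pair has therefore been compared. The verdicts form a tournament on each class, and every tournament has a directed Hamiltonian path (Rédei's theorem). ∎

### 3.3 Ingredient 3: Selection Lemma

Let $J$ be the largest integer with $(J+1)R\le K-1$. Then $1\le J\le K/R\le2^L$.

**Lemma 3.5 (Selection Lemma).** *Given any prices $p_1,\dots,p_J$, the learner can use $O(\Gamma L^5\log(2J/\beta))$ samples to label each index high or low so that, with probability at least $1-\beta$, for all $j$,*
$$j\text{ is labeled high}\Rightarrow q(p_j)>g_{jR},\qquad j\text{ is labeled low}\Rightarrow q(p_j)<g_{(j+1)R}.\tag{5}$$

*Proof.* A *run* consists of $T$ phases. Each phase applies Algorithm 1 to the indices that are still unlabeled. Indices left at the end receive arbitrary labels.

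> **Algorithm 1: One phase on $F\ge1$ indices**
>
> 1. Draw $t$ uniformly from $\{0,\dots,R-1\}$. Give index $j$ the question $(p_j,g_{jR+t})$.
> 2. Let $d=\max\{0,\lceil\log_2(F/B)\rceil\}$. Split the questions, in order of position, into $2^d$ lists of size at most $B$. Place them at the leaves (level $0$) of a complete binary tree.
> 3. For $\ell=0,\dots,d-1$, apply Lemma 3.4 to the lists at level $\ell$. For each chain, toss a fair coin to *promote* either its odd-numbered or its even-numbered members. A parent's list consists of the questions promoted by its two children.
> 4. Label each question at the root using Lemma 3.3(a).
> 5. For $\ell=d-1,\dots,0$, consider each unpromoted question at level $\ell$. Label it low if its chain successor is labeled low. Otherwise, label it high if its chain predecessor is labeled high. Otherwise, leave it unlabeled.

**Samples.** A list of size $x$ promotes at most $x/2+1$ questions. Since $d\le L$, every list has size at most $B+2L\le2B$. Lists at one level have disjoint spans, so Lemma 3.4 applies.

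A run has $O(TLB^2)=O(L^4)$ rounds, each with at most $2^L$ outputs. With $N=O(\Gamma L)$, the probability of any wrong output is at most $1/16$. We may therefore analyze an ideal run in which each wrong answer or verdict is immediately reversed. The ideal run has no wrong output, and it agrees with the real run with probability at least $15/16$.

**Ambiguous questions are rarely met.** Fix a phase and condition on the past. Each index is ambiguous for at most one value of $t$. Given $t$, its question reaches level $\ell$ with probability exactly $2^{-\ell}$, because each coin is tossed after its chain is formed.

A node at level $\ell$ has at most $2^\ell B$ questions in the leaves below it. Its list thus contains an ambiguous question with probability at most $B/R$. Call a node *clean* if neither its list nor any ancestor's list contains one. A fixed leaf is unclean with probability at most
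$$(L+1)B/R=1/(16T).$$

**Clean nodes are labeled well.** In a clean node, each chain has its low questions before its high ones. By induction from the root, all labels assigned in clean nodes are correct.

Let $U_\ell$ count the questions left unlabeled in clean nodes at level $\ell$, so $U_d=0$. An unpromoted low question stays unlabeled only if it is the last low question of its chain, or its successor is a promoted, unlabeled, low question. The symmetric statement holds for high questions and their predecessors. Each promoted question is charged at most once in this way, and it lies in a clean node one level up. With two chains per node,
$$U_\ell\le2U_{\ell+1}+4\cdot2^{d-\ell}.$$
Hence $U_0\le4d\,2^d\le8LF/B=F/4$.

**Conclusion.** Counting unclean leaves too, a phase leaves at most $F/2$ indices unlabeled in expectation. Some index survives all phases with probability at most $J2^{-T}\le1/16$. A fixed index lies in an unclean leaf in some phase with probability at most $1/16$.

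A correct label for any offset $t$ satisfies (5). So in a real run, a fixed index violates (5) with probability at most $3/16$. Take the majority label over $O(\log(2J/\beta))$ independent runs. ∎

### 3.4 Proof of Theorem 3.1

Let $\Lambda=\log(n\Gamma/\delta)$. By (F1), both $L$ and $\log K$ are $O(\Lambda)$.

**Candidate prices.** Draw $O(\Gamma\Lambda)$ samples from a design for the set of all interior points. By (F1) and (F3), with probability at least $1-\delta/(2n)$, the cell of every interior point contains the hidden quantile of some sample. Let $V$ consist of the sampled values together with $0$ and $\infty$.

**Binary search.** For each $j\le J$, maintain two elements $p_j<p'_j$ of $V$ with
$$q(p_j)>g_{jR},\qquad q(p'_j)<g_{(j+1)R},$$
starting from $0$ and $\infty$. One call to Lemma 3.5 performs a bisection step for all $j$ at once. After $O(\log|V|)=O(\Lambda)$ calls, $p_j$ and $p'_j$ are adjacent in $V$. With total failure probability $\delta/(2n)$, these calls use $O(\Gamma\Lambda^7)$ samples. Assume from now on that nothing fails for any buyer.

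Let $u$ be a sampled quantile in the cell of $g_{(j+1)R}$. Then $u>q(p'_j)$, so $v(u)<p'_j$ by (1). Adjacency gives
$$p_j\ge v(u)\ge v(g_{(j+1)R+1}).\tag{6}$$

**The learned distribution.** For $p>0$, let $q^E(p)=\max\{g_{jR}:p_j\ge p\}$, where an empty maximum is $0$. This defines a finitely supported distribution, and the invariant gives $q^E\le q$.

For a lower bound, fix $p>0$ and let $k$ be the largest index with $g_k\le q(p)$. If $k>2R$, let $j=\lfloor(k-1)/R\rfloor-1$. Then $1\le j\le J$, $(j+1)R+1\le k$, and $jR\ge k-2R$. By (1) and (6), $p\le v(g_k)\le p_j$. In all cases, therefore, $q^E(p)\ge g_{\max\{0,k-2R\}}$. It follows that
$$q^E(p)+\tau\ge e^{-(2R+1)\gamma}(q(p)+\tau)\ge(1-\epsilon/2)(q(p)+\tau).$$
Since $\epsilon\le1/2$, this implies $q^E(p)\ge(1-\epsilon)(q(p)-\epsilon\tau)^+$.

**Revenue.** Output $M_{\mathbf E}$ for the product of the learned distributions. The distribution $\mathbf D^{-\epsilon\tau}$ is bounded, so Lemmas 2.1 and 2.2 give
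$$\mathrm{Rev}(M_{\mathbf E},\mathbf D)\ge\mathrm{Opt}(\mathbf E)\ge(1-\epsilon)\mathrm{Opt}(\mathbf D^{-\epsilon\tau}).$$
Items 1–4 follow from the tail estimates in Appendix A. ∎

## 4 Arbitrary Catalogs: Lower Bounds

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/(2C)$, and consider an adaptive randomized learner that takes at most $m$ samples per buyer and succeeds with probability at least $2/3$.*

1. *For every catalog and every $n$, learning an $(\epsilon,\tau)$-optimal auction on all finitely supported priors requires $m\ge c\,\Gamma(C\epsilon,\tau)$.*
2. *If the catalog is log-concave or $n=1$, earning $\mathrm{Opt}-\epsilon$ on $[0,1]$-bounded priors requires $m\ge c\,\Gamma(C\epsilon,1/n)/\log(n/\epsilon)$.*
3. *If the catalog is log-concave and $n,H\ge2$, earning $(1-\epsilon)\mathrm{Opt}$ on $[1,H]$-bounded priors requires $m\ge c\,\Gamma(C\epsilon,1/(nH))/\log(nH/\epsilon)$.*

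In this section the grid has $\gamma=C\epsilon$ with $C=20000$.

### 4.1 A Testing Problem

Let $S=\{s_1<\dots<s_k\}$ and $0\le z<s_1$. Define $I^z_\mu$ and $\Gamma^z(S)$ as before, but with $z$ as the predecessor of $s_1$. Fact (F3) still applies, and $\Gamma^z(S)\le\Gamma^0(S)=\Gamma(S)$.

Let the *null* prior $P_0$ take values $p_0>p_1>\dots>p_{k+1}$ on the quantile intervals
$$(0,z],\ (z,s_1],\ \dots,\ (s_k,1].$$
The value $p_0$ is absent if $z=0$. Obtain $P_j$ from $P_0$ by moving the boundary $s_j$ to $s_j^+$. The *hard mixture* is $P_0$ with probability $1/2$, and otherwise $P_j$ with $s_j\sim\nu$ from (F3).

**Lemma 4.2.** *Any adaptive test with $m\le\Gamma^z(S)/20000$ samples errs with probability at least $0.45$ in deciding whether a prior from the hard mixture is null.*

*Proof.* We use a stopped form of the Hellinger chain rule (compare [12]). By averaging, assume the test is deterministic. By (4), the laws of one sample from $\mu$ under $P_0$ and $P_j$ have $h^2\le I^z_\mu(S,s_j)$.

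Fix $j$ and let $\alpha=10^{-3}$. Abort the test just before a sample that would make $\sum_tI^z_{\mu_t}(S,s_j)$ exceed $\alpha$. From any history with remaining allowance $x$, the two laws of the remaining transcript have affinity at least $1-x$. This follows by backward induction, using $(1-I)(1-(x-I))\ge1-x$ for $0\le I\le x$. The stopped transcripts are thus within total variation $\sqrt{2\alpha}<0.05$. For the original test,
$$\Pr_{P_j}[\text{says null}]\ge\Pr_{P_0}[\text{says null}]-0.05-\Pr_{P_0}[\text{abort for }j].$$
By Markov's inequality and (F3), the last probability has $\nu$-average at most $m/(\alpha\Gamma^z(S))\le0.05$. The two error probabilities therefore sum to at least $0.9$. ∎

Let $\bar s_j$ be the midpoint of the cell of $s_j$, and define $\xi_j\in(0,1)$ by $s_j=(1-\xi_j)\bar s_j$. Then $s_j^+=(1+\xi_j)\bar s_j$. By (2), $\bar s_j\le2s_j$ and
$$\xi_j\ge\frac{\gamma(s_j+\tau)}{4\bar s_j}\ge\frac\gamma8\Big(1+\frac\tau{\bar s_j}\Big).\tag{7}$$
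In particular, if $S\subseteq[\sigma,2\sigma)$, then $\sigma\xi_j\ge\gamma(\sigma+\tau)/16$.

### 4.2 Many Bounded Buyers

**Lemma 4.3.** *For every catalog and every $S\subseteq[\sigma,2\sigma)$, the revenue guarantees in items 2 and 3 of Theorem 4.1 require $m\ge\Gamma^{\sigma/2}(S)/20000$. Here $\tau=1/n$ in the first case, and $\tau=1/(nH)$ with $n,H\ge2$ in the second.*

*Proof.* Suppose $m$ is smaller, and start with $[0,1]$. Set
$$z=\sigma/2,\qquad p_0=1,\qquad p_j=z/\bar s_j,\qquad p_{k+1}=0.$$
Give $n'=\min\{n,\lceil1/(12\sigma)\rceil\}$ *active* buyers independent priors from the hard mixture. The remaining buyers have value $0$.

Let $Z_i$ be the event that all buyers other than $i$ have value $0$. Each value is positive with probability at most $6\sigma$, so $\Pr[Z_i]\ge1/2$ for active $i$. Let $\pi_i$ be buyer $i$'s expected payment given $Z_i$ in the learned auction, and let $\pi_i^*=\mathbf E\varphi_i$ be her monopoly revenue.

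Let $G$ be the contribution to $\mathbf E\max_i\varphi_i$ from profiles with at least two positive values. Since $\varphi_i(0)=0$, we have $\mathrm{Opt}=\sum_i\Pr[Z_i]\pi_i^*+G$. Bounding buyer $i$'s payments outside $Z_i$ by virtual values gives $\mathrm{Rev}\le\sum_i\Pr[Z_i]\pi_i+G$. Hence
$$\mathrm{Opt}-\mathrm{Rev}\ge\tfrac12\sum_{i\text{ active}}(\pi_i^*-\pi_i).\tag{8}$$

Let $\kappa=\gamma(\sigma+\tau)/32$, so that $z\xi_j\ge\kappa$ for all $j$. The price $p_0$ always earns $z$. Under $P_0$, every other price $p_j$ earns at most $z-\kappa$. Under $P_j$, the price $p_j$ earns at least $z+\kappa$.

Let $y_i$ be buyer $i$'s allocation at bid $p_1$ when the others bid $0$. By (3), $\pi_i^*-\pi_i$ is at least $y_i\kappa$ under the null and at least $(1-y_i)\kappa$ otherwise. Declare buyer $i$ null when $y_i<1/2$. A mistake implies $\pi_i^*-\pi_i\ge\kappa/2$.

The other buyers can be simulated, so Lemma 4.2 applies to each declaration. The expected fraction of mistakes is at least $0.45$. The fraction is therefore at least $0.1$ with probability at least $0.35/0.9>1/3$. On that event, (8) gives
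$$\mathrm{Opt}-\mathrm{Rev}\ge\gamma\,n'(\sigma+\tau)/1280.\tag{9}$$
For $\tau=1/n$ we have $n'(\sigma+\tau)\ge1/12$, so the loss exceeds $\epsilon$.

For $[1,H]$, use $n'=\min\{n-1,\lceil1/(12\sigma)\rceil\}$ and map every value $v$ to $1+(H-1)v$. A mechanism with revenue $\mathrm{Rev}'$ on the new instance gives one with revenue at least $(\mathrm{Rev}'-1)/(H-1)$ on the old: subtract each buyer's allocation from her payment and divide by $H-1$. Conversely, an unsold item can be sold to an inactive buyer at price $1$. Thus
$$\mathrm{Opt}'=1+(H-1)\mathrm{Opt}\le1+(H-1)n'\sigma.$$
Put $X=(H-1)n'(\sigma+\tau)$, which is at least $1/12$. By (9), with probability above $1/3$ the relative loss is at least $\gamma X/(1280(1+X))>\epsilon$. ∎

### 4.3 Proof of Theorem 4.1

**Item 1.** Choose $S$ attaining $\Gamma(\gamma,\tau)$. Use one active buyer with $z=0$, $p_j=1/\bar s_j$, and $p_{k+1}=1$. Let $y$ be her allocation at bid $1$ in an $(\epsilon,\tau)$-optimal auction.

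Under $P_0$, the required revenue is at least $1-2\epsilon$, as price $1$ shows. By (3) and (7), the revenue is at most $1-(1-y)\gamma/8$. Hence $y>1/2$.

Under $P_j$, the required revenue is at least $1+\xi_j-2\epsilon-\epsilon\tau/\bar s_j$, as price $p_j$ shows. The revenue is at most $1+\xi_j-y\xi_j$. By (7), $y\le16\epsilon/\gamma<1/2$.

The learner thus yields a test with error at most $1/3$, and Lemma 4.2 applies.

**Items 2 and 3.** Interior points occupy $O(\log(1/(\epsilon\tau)))$ dyadic ranges. By (F2), it suffices to prove $m=\Omega(\Gamma(S))$ for every $S\subseteq[\sigma,2\sigma)$.

If $n=1$, multiply the values in item 1 by $\sigma$, which puts them in $[0,1]$. Having $y$ on the wrong side of $1/2$ now loses at least $\min_j\sigma\xi_j/2\ge\gamma/32>\epsilon$. Lemma 4.2 applies again.

For a log-concave catalog, we show that $\Gamma^z(S)\ge\Gamma(S)/3$ for $z=\sigma/2$, and then Lemma 4.3 completes the proof. By Prékopa's theorem, $x\mapsto\mu(x,x+z]$ is log-concave. Let $a_l=\mu(lz,(l+1)z]$, and note that $a_1\le\mu(z,s_1^+]$.

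- If $a_1\ge a_0/2$, then $\mu(0,s_1^+]\le3\mu(z,s_1^+]$.
- Otherwise $a_{l+1}\le a_l/2$ for all $l$, so $\mu(s_1,1]\le a_1\le\mu(z,s_1^+]$.

In both cases $I^z_\mu(S,s_1)\le3I_\mu(S,s_1)$. The other constraints are unchanged. ∎

## 5 Concrete Catalogs

For $0<\Delta\le1/3$, let $\mathcal U_{\Delta,r}$ consist of the uniform distributions on unions of at most $r$ intervals with total length at least $\Delta$. For $r=\infty$, allow all Borel sets of measure at least $\Delta$. Let $\mathcal T$ consist of the uniform distributions on the top segments $(0,x]$. Let $\mathcal O_k$ consist of the laws of the $k$ order statistics of $k$ uniform quantiles. Its sources return the $j$-th highest of $k$ independent values.

**Theorem 5.1.** *For $\gamma$ below an absolute constant, $\Gamma(\gamma,\tau)$ is:*

1. *$\tilde\Theta\big((1+\rho)\gamma^{-1}+(\sqrt\rho+\rho)\,r^{-1/2}\gamma^{-3/2}\big)$ for $\mathcal U_{\Delta,r}$, where $\rho=\Delta/\tau$;*
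2. *$\tilde\Theta(\gamma^{-3/2})$ for $\mathcal T$;*
3. *$\tilde\Theta\big(\gamma^{-1}+(\sqrt\rho+\rho)\gamma^{-2}\big)$ for $\mathcal O_k$, where $\rho=1/(k\tau)$.*

*The lower bound in item 1 holds already for $\Gamma^{\sigma/2}(S)$, for some $S\subseteq[\sigma,2\sigma)$ with $\sigma=\tau/8$.*

The proof is in Appendix B. Together with Theorem 3.1, Theorem 4.1, and Lemma 4.3, it gives Table 1. The same table holds for $[1,H]$-bounded priors with $nH$ in place of $n$, provided $n,H\ge2$. Its upper bounds hold unchanged for MHR priors, and with $n/\epsilon$ in place of $n$ for regular priors.

For $r=1$, item 1 is at most $\tilde O(\gamma^{-1}+\rho\gamma^{-2})$. For $\Delta>1/3$, the interval catalog still contains $\mathcal O_1$. Thus Theorem 3.1 implies all the multi-buyer sample bounds of [10].

## 6 Nonadaptive Learners

A nonadaptive learner chooses all its sources before seeing any value. Let $\Gamma_1(\gamma,\tau)$ be the value of the single covering program whose constraints are $\sum_\mu N_\mu I_\mu(\{s\},s)\ge1$ for every interior point $s$.

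**Theorem 6.1.** *For every catalog, a nonadaptive learner finds an $(\epsilon,\tau)$-optimal auction with probability $1-\delta$ from $\tilde O(\Gamma_1(\epsilon/6,\tau))$ samples per buyer. For $\epsilon\le1/(2C)$ and success probability $2/3$, it needs $\Omega(\Gamma_1(C\epsilon,\tau))$. For $\mathcal U_{\Delta,r}$, every $r$, and small $\gamma$, we have $\Gamma_1(\gamma,\tau)=\tilde\Theta(\gamma^{-1}+(\Delta/\tau)\gamma^{-2})$.*

*Proof.* For the upper bound, follow Section 3.4 with $R=1$, drawing two batches from a normalized near-optimal solution of this program. The first batch supplies $V$, by (F1). The second answers every question $(p,s)$ with $p\in V$, by the proof of Lemma 3.3(a) and a union bound. These answers satisfy (5).

For the lower bound, the minimax theorem gives a point $s$ at which the learner's sources satisfy $\mathbf E\sum_tI_{\mu_t}(\{s\},s)\le m/\Gamma_1$. The proof of Lemma 4.2 uses the sample budget only through this expectation. So the proof of Theorem 4.1(1) applies with $S=\{s\}$.

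The last claim is proved in Appendix B. ∎

## Appendix A: Missing Proofs in Section 3

We bound the loss from removing the top $\eta=\epsilon\tau$ of each prior. Estimates of this kind are standard (see [8, 9]), and we prove the versions needed here. Write the values as $v_i(u_i)$ with independent uniform quantiles $u_i$. Let $A$ be the event that some $u_i\le\eta$, so $\Pr[A]\le n\eta$.

**Bounded priors.** Running $M_{\mathbf D}$ on $\mathbf D^{-\eta}$ shows that
$$\mathrm{Opt}(\mathbf D)-\mathrm{Opt}(\mathbf D^{-\eta})\le\mathbf E[\mathbf 1_A\max_iv_i].\tag{10}$$
In items 3 and 4 this is at most $\epsilon$. In item 3 we also have $\mathrm{Opt}(\mathbf D)\ge1$.

**MHR priors.** Let $\bar v$ be the largest median, so $\bar v\le2\,\mathrm{Opt}(\mathbf D)$. Convexity gives $\Pr[v_i>t\bar v]\le2^{-t}$ for $t\ge1$. With $t=\log_2(n/\epsilon)$, the right side of (10) is at most
$$t\bar v\,n\eta+n\bar v\,2^{-t}/\ln2\le3\epsilon\bar v\le6\epsilon\,\mathrm{Opt}(\mathbf D).$$

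**Regular priors.** Here $\tau=\epsilon/n$. Let $\mathcal R_i$ be the revenue curve and let $Y_i(u)=\mathcal R_i'(u)^+\,\mathbf 1[u>\tau]$. Concavity and $\mathcal R_i(1)\ge0$ give $\mathcal R_i(u)\le\mathcal R_i(\tau)/(1-\tau)$ for $u\le\tau$. A price that sells with probability $x$ thus earns at most $\mathcal R_i(\tau)/(1-\tau)+\int_0^xY_i$. Averaging over prices and summing over buyers,
$$\mathrm{Opt}(\mathbf D)\le\frac{\Phi}{1-\epsilon},\qquad\text{where }\Phi=\sum_i\mathcal R_i(\tau)+\mathbf E\max_iY_i(u_i).$$

Let $\hat{\mathbf D}$ cap each value at $v_i(\tau)$. Its $\varphi_i$ equals $v_i(\tau)$ for $u_i\le\tau$ and $Y_i(u_i)$ otherwise. Profiles with exactly one $u_i\le\tau$ contribute at least $(1-\epsilon)\sum_i\mathcal R_i(\tau)$ to $\mathrm{Opt}(\hat{\mathbf D})$. Profiles with none contribute at least $(1-\epsilon)\mathbf E\max_iY_i$, since this conditioning stochastically increases each $Y_i$. Hence $\mathrm{Opt}(\hat{\mathbf D})\ge(1-\epsilon)\Phi$.

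Every positive quantile $q^{\hat D_i}(p)$ is at least $\tau$, so $(q^{D_i}-\epsilon\tau)^+\ge(1-\epsilon)q^{\hat D_i}$. Lemma 2.2 now gives $\mathrm{Opt}(\mathbf D^{-\eta})\ge(1-\epsilon)^3\mathrm{Opt}(\mathbf D)$. ∎

## Appendix B: Missing Proofs in Sections 5 and 6

### B.1 Upper Bounds

Split the interior points into $O(\log(2/\tau))$ bands of at most $1/(10\gamma)$ consecutive points. By (F2), we may assume that $S$ lies in one band. Let $W$ be the union of the band's cells, and set $x=\sup W+\tau$ and $w=\gamma x$. Then $x\ge\tau$, each cell in $W$ has length $\Theta(w)$, and $|W|\le x/10\le1/5$. In particular, there is room for an interval of length $\Delta$ on one side of $W$.

**Unions of intervals.** For a parameter $d>0$, call $s\in S$ *crowded* if another point of $S$ follows it within distance $d$, and *isolated* otherwise. At most $1+x/d$ points are isolated.

The uniform source on $W$ extended by length $\Delta$ gives every crowded point $I=\Omega(w^2/(d(x+\Delta)))$. Weight $O(d(x+\Delta)/w^2)$ covers them all.

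Divide the isolated points into $O(1+x/(dr))$ groups of at most $r$. For each group, let $A$ be the union of its cells, with the outermost cell extended by length $\Delta$ on the side that has room. If the extension is to the right, $A\cap(a,s^+]$ lies in the cells of $a$ and $s$. If it is to the left, $A\cap(s,b]$ is the cell of $s$. Either way, each point of the group has $I=\Omega(w/|A|)$. The group costs $O(\Delta/w)$ plus a constant times its size.

Altogether,
$$\Gamma(S)=O\Big(\frac{d(x+\Delta)}{w^2}+\frac{x\Delta}{drw}+\frac\Delta w+\frac1\gamma\Big).$$
Balancing the first two terms and using $\Delta/x\le\rho$ proves the bound. For $r=\infty$, use $r=\lceil1/\gamma\rceil$.

**Top segments.** Use $(0,\sup W]$ for the crowded points and $(0,s^+]$ for each isolated point $s$. The cost is $O(dx/w^2+(1+x/d)x/w)$, which is $O(\gamma^{-3/2})$ at $d=\sqrt{xw}$.

**Order statistics.** Let $\mu_j$ be the law of the $j$-th smallest quantile. Its cdf is $G_j(u)=\Pr[\mathrm{Bin}(k,u)\ge j]$. Put $y=kx\ge1/\rho$ and $j^*=\min\{k,\lceil2y\rceil\}$. For $u\in W$, the densities of $\mu_1,\dots,\mu_{j^*}$ sum to $k\Pr[\mathrm{Bin}(k-1,u)<j^*]\ge k/2$. These sources thus put total mass $\Omega(\gamma y)$ on each cell.

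The sum $\sum_j\min\{G_j(s),1-G_j(s)\}$ is the mean absolute deviation of $\mathrm{Bin}(k,s)$ from its median, so it is at most $\sqrt y$. Also $\sum_jG_j(u)=ku$. Hence
$$\sum_j\min\{G_j(s^+),1-G_j(s)\}=O\big(\min\{y,\ \gamma y+\sqrt y\}\big).$$
By Cauchy–Schwarz, equal weights on $\mu_1,\dots,\mu_{j^*}$ cover the band at cost
$$O\Big(\frac{(1+y)\min\{y,\ \gamma y+\sqrt y\}}{(\gamma y)^2}\Big)=O\big(\gamma^{-1}+(\sqrt\rho+\rho)\gamma^{-2}\big).$$

### B.2 Lower Bounds

Let $\sigma=\tau/8$, $z=\sigma/2$, and $w=\gamma\tau$. Cells meeting $(0,\tau]$ have length $\Theta(w)$, and $[\sigma,2\sigma)$ contains $\Theta(1/\gamma)$ grid points. Summing the constraints of the covering program gives
$$\Gamma^z(S)\ge\frac{|S|}{\sup_\mu\sum_{s\in S}I^z_\mu(S,s)},\tag{11}$$
and likewise for $\Gamma(S)$.

**Unions of intervals.** Let $\mu$ be uniform on $A$. First let $S$ contain all grid points in $[\sigma,2\sigma)$. Then $\sum_sI^z_\mu\le\min\{1,\tau/\Delta\}$, and (11) gives $\Omega((1+\rho)/\gamma)$.

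The other term is dominated by this one unless $\ell=\lfloor\sqrt{\rho/((1+\rho)r\gamma)}\rfloor$ is at least $1$. In that case, let $S$ contain every $\ell$-th grid point in $[\sigma,2\sigma)$, so $|S|=\Theta(1/(\ell\gamma))$. The *neighborhood* of $s$ is the open interval spanned by the $\ell$ cells on each side of $s$. It lies above $z$, because $\ell\le\gamma^{-1/2}$.

Only $O(r)$ neighborhoods contain an endpoint of $A$, and each corresponding point has $I^z_\mu=O(w/\Delta)$. Every other neighborhood is disjoint from $A$ or contained in it. The former kind contributes $0$. There are $O(\min\{|S|,|A|/(\ell w)\})$ of the latter kind, each contributing $O(w/(\ell|A|))$. Therefore
$$\sum_sI^z_\mu=O\Big(\frac{r\gamma}\rho+\frac1{\ell^2(1+\rho)}\Big)=O\Big(\frac1{\ell^2(1+\rho)}\Big).$$
By (11), $\Gamma^z(S)=\Omega(\ell(1+\rho)/\gamma)=\Omega\big(\sqrt{\rho(1+\rho)/r}\;\gamma^{-3/2}\big)$.

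**Top segments.** A segment shorter than $\sigma$ gives no information about $S\subseteq[\sigma,2\sigma)$. All other segments belong to $\mathcal U_{\sigma,1}$. The previous bound with $\rho=1/8$ gives $\Omega(\gamma^{-3/2})$.

**Order statistics.** Whether the $j$-th smallest quantile is at most $s$ is a function of $k$ independent Bernoulli$(s)$ variables. For $s\in[\sigma,2\sigma)$, data processing and (4) give
$$I_{\mu_j}(\{s\},s)\le8k\,h^2\big(\mathrm{Ber}(s),\mathrm{Ber}(s^+)\big)=O(\gamma^2/\rho).$$
Hence $\Gamma=\Omega(\rho\gamma^{-2})$, and (F1) gives $\Omega(\gamma^{-1})$. It remains to treat $\gamma^2\le\rho\le1$.

Let $d=C'\tau\sqrt\rho\ln(1/\gamma)$ for a large constant $C'$, so the relevant cells have length at most $d/4$. By Bernstein's inequality,
$$\Pr\big[|\mathrm{Bin}(k,u)-ku|\ge kd/4\big]\le\gamma^4\qquad\text{for }u\le\tau.$$
Let $S$ be a maximal $d$-separated set of grid points in $[\sigma,2\sigma)$, so $|S|=\Omega(\tau/d)$.

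Fix $j$. Every $s\in S$ with $|s-j/k|\ge d/2$ has $I_{\mu_j}(S,s)\le\mu_j(s,s^+]\le\gamma^4$. At most one point $s$ remains, and its neighbors satisfy $\mu_j(0,a]\le\gamma^4$ and $\mu_j(b,1]\le\gamma^4$. So either $\mu_j(s,s^+]\le\gamma^4$ or $I_{\mu_j}(S,s)\le2I_{\mu_j}(\{s\},s)$. Thus $\sum_sI_{\mu_j}(S,s)=O(\gamma^2/\rho)$, and (11) gives $\Gamma(S)=\tilde\Omega(\sqrt\rho\,\gamma^{-2})$. This proves Theorem 5.1. ∎

### B.3 The Nonadaptive Program for $\mathcal U_{\Delta,r}$

Let $\rho=\Delta/\tau$. Extending one cell by length $\Delta$ on one side satisfies its constraint at cost $O(1+\rho/\gamma)$. Summing over the $K-1$ cells gives the upper bound.

For the lower bound, $\Gamma_1\ge K-1$ by (F1). Now consider the $l=\Theta(1/\gamma)$ grid points in $[\sigma,2\sigma)$. Any source gives their cells masses $c_1,\dots,c_l\le\theta$, where $\theta=O(\gamma/\rho)$. Then
$$\sum_j\frac{c_j^2}{c_1+\dots+c_j}\le2\theta\sum_j\frac{c_j}{\theta+c_1+\dots+c_j}\le2\theta\ln(1+l).$$
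The same holds with suffix sums in the denominators. Hence $\sum_sI_\mu(\{s\},s)\le4\theta\ln(1+l)$ over these points. Summing their constraints gives $\Gamma_1=\tilde\Omega(\rho\gamma^{-2})$. ∎
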